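# Knowledge Distillation Changes the Scaling Law of SGD: Optimal Surrogates and the Value of Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

A student trained on the labels of a well-chosen surrogate can beat the same student trained on the truth. For ridgeless regression with a power-law spectrum, Ildiz et al. (2025) showed that the gain is only a constant factor. We show that for a student trained by one pass of stochastic gradient descent (SGD) the gain is polynomial, and we determine it.

Let the feature eigenvalues decay as $i^{-\alpha}$, and let the teacher inspect the student $R$ times, the first at initialization. Noiseless true labels let SGD learn about $n^{1/\alpha}$ eigendirections from $n$ samples. The best teacher lets it learn $n^{\rho_R}$, where
$$\rho_R=1-\Big(1-\frac1\alpha\Big)\Big(1-\frac1{2\alpha}\Big)^{R}.$$
Our upper and lower bounds match for every target, uniformly in $R$, and the lower bound covers all nonlinear and randomized teachers. Thus *(i)* one frozen linear surrogate can improve the scaling exponent, *(ii)* each round closes exactly a fraction $1/(2\alpha)$ of the remaining gap between SGD and ridgeless regression, and *(iii)* $\Theta(\log\log n)$ rounds are necessary and sufficient to close it. We also find the exactly optimal teacher for general feature distributions, and we build a rate-optimal surrogate by extrapolating the checkpoints of an ordinary SGD run.

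## 1 Introduction

In knowledge distillation (Hinton et al., 2015) and weak-to-strong training (Burns et al., 2023), one model writes the labels from which another learns. The labels then become a design choice. Ildiz et al. (2025) optimized this choice for a minimum-norm interpolator. Their optimal linear surrogate amplifies some eigendirections, shrinks the others, and outperforms the ground truth. Under power-law assumptions, however, it leaves the scaling exponent unchanged.

That conclusion concerns a student trained to convergence. Large models are often trained for a single pass, so we consider the student
$$w_t=w_{t-1}+\eta_t\big(y_t-x_t^\top w_{t-1}\big)x_t,\qquad t=1,\dots,n, \tag{1}$$
where the inputs are i.i.d. and the teacher controls only the labels. We ask four questions.

*(i)* Which surrogate is best among all functions? *(ii)* Can it improve the exponent obtained from noiseless true labels, and by how much? *(iii)* What is gained if the teacher may occasionally inspect the student and revise the surrogate? *(iv)* Can a good surrogate be obtained from data, without knowing the target or the covariance?

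**Main contributions.** Section 3 answers *(i)* with an exact finite-sample formula. Section 4 contains our main result, which answers *(ii)* and *(iii)*. Suppose that the eigenvalues decay as $i^{-\alpha}$ and the signal energies as $i^{-\beta}$, with $\alpha>1$ and $1<\beta<2\alpha+1$. The best achievable risk is then of order $n^{-(\beta-1)\rho}$, with $\rho$ as follows.

| Labels | $\rho$ | $\rho$ at $\alpha=2$ |
|---|---|---|
| Noiseless ground truth | $1/\alpha$ | $1/2$ |
| Best single surrogate | $(3\alpha-1)/(2\alpha^2)$ | $5/8$ |
| Best $R$ successive surrogates | $\rho_R$ | $1-\frac12(3/4)^R$ |
| Unlimited interaction | $1$ | $1$ |

The last row is the rate of ridgeless regression. The lower bounds also cover students with step-size schedules, averaging, mini-batches or constant momentum. A frozen surrogate that improves the exponent must be weak: its own risk is polynomially larger than that of a student trained on true labels.

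Section 5 answers *(iv)*. An extrapolation of the teacher's checkpoints gives the student, in $n$ steps, the rate of $n^{(3\alpha-1)/(2\alpha)}$ steps of ordinary training.

The following heuristic, which the proofs do not use, explains why the two students differ. Suppose that a student learns the eigenvalues above $\tau$, and that unit label noise costs it a risk $V$. Amplifying a direction with eigenvalue $\lambda<\tau$ by the factor $\tau/\lambda$ removes its bias. The unfitted part of the amplified label acts as noise, so amplification pays as long as $V(\tau/\lambda)^2<1$. The cut-off therefore moves from $\tau$ to $\tau\sqrt V$. In Ildiz et al. (2025), $V$ tends to the constant $\alpha-1$. For SGD, $V\approx n^{1/\alpha-1}$, and the teacher can trade this robustness to noise for speed. A second round lets it correct part of the noise caused by the first, and so on.

### 1.1 Related work

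**Distillation and weak-to-strong generalization.** The problem of optimizing the surrogate, and the ideas of amplifying and masking features, come from Ildiz et al. (2025). Medvedev et al. (2025) and D. Wu et al. (2026) show that a student can scale better than its *teacher*. W. Wu et al. (2026) analyze transfer between SGD learners with different features and separate sample budgets. Xie et al. (2026) show that distillation makes SGD more efficient by removing label variance. Our baseline is the same student, with the same number of samples and *noiseless true labels*, so neither denoising nor extra data contributes to the gain.

Extrapolating away from a weak model is used in practice (Karras et al., 2024). He et al. (2026) show, for population gradient flow, that an extrapolated target can compensate for finite training time. Population dynamics have no sampling noise, which is what limits extrapolation and sets the exponents here.

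**Machine teaching.** Liu et al. (2021) study a teacher that sees the learner at every step and synthesizes labels. They derive greedy labels and prove geometric convergence under strong convexity. Pham et al. (2021) update the teacher using feedback from the student, and Lessard et al. (2019) formulate teaching as optimal control. Our backward recursion follows the method for linear-quadratic control with control-dependent noise (Kleinman, 1969). A $\log\log n$ threshold for rounds of interaction also occurs in batched bandits (Perchet et al., 2016; Gao et al., 2019). We know of no earlier optimal exponents for teaching an SGD learner with limited interaction, even for $R=1$.

**Scaling laws.** Rates for SGD with true labels are well understood (Dieuleveut and Bach, 2016; Berthier et al., 2020; Zou et al., 2021; Lin et al., 2024; Paquette et al., 2024), and our variance bound uses the standard technique of this literature. The exponent can be improved by changing the algorithm, for example through data reuse (Lin et al., 2025) or adapted momentum (Ferbach et al., 2025). We obtain the improvement from the labels.

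## 2 Problem setup

**Notation.** We write $\|u\|_Q^2=u^\top Qu$, and $\|Q\|$ for the operator norm. Functions of a diagonal operator act on its diagonal. Constants, including those in $\lesssim$ and $\asymp$, may depend on the spectrum and on the fixed parameters $L,\eta$ below. For power-law targets they may also depend on that power law. They never depend on sample sizes or on $R$.

The features are $x=\Sigma^{1/2}z$ in dimension $p\le\infty$. Here $\mathbb E[zz^\top]=I$, and $\Sigma$ is diagonal with entries $\lambda_1\ge\lambda_2\ge\dots>0$ and finite trace. We assume throughout that $\sup_{\|u\|=1}\mathbb E[(z^\top u)^2\|x\|^2]<\infty$.

We represent a linear model $w$ by $\theta=\Sigma^{1/2}w$, so that it predicts $z^\top\theta$. The ground truth is $\theta_\star\in\ell^2$. The excess risk of a function $s$ is $\mathcal R(s)=\mathbb E(s(z)-z^\top\theta_\star)^2$. For a linear model this is $\mathcal R(\theta)=\|\theta-\theta_\star\|^2$.

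**Stage 1: Surrogate model.** The teacher may know $\theta_\star$, the feature distribution and the student's algorithm. It may also use a private random seed.

**Definition 1.** An *$R$-round teacher* divides the $n$ steps into at most $R$ consecutive rounds. At the start of a round it sees the entire past. It then chooses the length of the round and, for each step $t$ in it, a measurable function $s_t$. The labels are $y_t=s_t(z_t)$, and we require $\mathbb E[y_t^2\|x_t\|^2]<\infty$. The teacher is *frozen* if it uses a single function in each round.

A label therefore cannot depend on the other inputs of its own round. A frozen one-round teacher is an ordinary surrogate model, while an $n$-round teacher observes every step. Independent label noise can be included in the seed.

**Stage 2: Target model.** In our coordinates, (1) reads $\theta_t=\theta_{t-1}+\eta_t\Delta_t\Sigma z_t$, where $\Delta_t=y_t-z_t^\top\theta_{t-1}$ and $\theta_0=0$. The lower bounds apply to a larger class.

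**Definition 2.** A *one-pass student* has deterministic coefficients $a_{tj},b_t$ and computes
$$\theta_{t-1}=\sum_{j<t}a_{tj}\Delta_j\Sigma z_j,\qquad \Delta_t=y_t-z_t^\top\theta_{t-1},\qquad \hat\theta=\sum_{t\le n}b_t\Delta_t\Sigma z_t .$$
It has *horizon at most $T$* if $\sum_t|b_t|\le T$ and $\sum_{t>j}|a_{tj}b_t|\le T|b_j|$ for every $j$.

Consider SGD with $\eta_t\ge0$ whose output is a convex combination $\sum_t\pi_t\theta_t$. It has $a_{tj}=\eta_j$ and $b_j=\eta_j\sum_{t\ge j}\pi_t$, so its horizon is at most $\sum_t\eta_t$. Mini-batching sets some $a_{tj}$ to zero. The last iterate of heavy-ball SGD with momentum $\kappa\in[0,1)$ has $0\le a_{tj}\le b_j\le\eta_j/(1-\kappa)$. With bounded step sizes, all of these have horizon $O(n)$.

**Reference 1: Standard target model.** This is the same student trained on $y_t=z_t^\top\theta_\star$.

**Reference 2: Ridgeless target model.** Let $\lambda_i=i^{-\alpha}$ and $\theta_{\star,i}^2=i^{-\beta}$, with $\alpha,\beta>1$ and $\beta\ne2\alpha+1$, and put
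$$\gamma=\min\{\beta-1,\,2\alpha\}.$$
Proposition 6 of Ildiz et al. (2025) states that the noiseless omniscient risk estimate of the minimum-norm interpolator is $\Theta(n^{-\gamma})$, both with true labels and with the optimal linear surrogate. We use this only for comparison.

## 3 Analysis of the optimal surrogate

We first solve the teacher's problem exactly. Let $2\le p<\infty$ and $\mathbb P(z=0)=0$. The feature distribution is otherwise arbitrary.

**Definition 3.** Consider a round whose steps, renumbered $1,\dots,\ell$, have sizes $\eta_t>0$. Given $Q\succ0$, set $H_\ell=Q$ and
$$H_{t-1}=\mathbb E\big[(I-\eta_t\Sigma zz^\top)^\top H_t(I-\eta_t\Sigma zz^\top)\big],\qquad B_t=\Sigma H_t\Sigma,$$
$$F_t=\mathbb E\Big[\frac{zz^\top}{z^\top B_tz}\Big],\qquad W_t=(F_t^{-1}-B_t)^{-1},\qquad \Phi(Q)=\Big(Q^{-1}+\sum_{t=1}^\ell\Sigma W_t\Sigma\Big)^{-1}.$$

**Theorem 1 (Optimal teacher).** *Let the student output the last iterate of SGD with positive step sizes. Fix the boundaries of $R$ rounds, and let $\Phi_1,\dots,\Phi_R$ be their maps. The minimum of $\mathbb E\mathcal R(\theta_n)$ over all teachers with these rounds is*
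$$\theta_\star^\top\,(\Phi_1\circ\dots\circ\Phi_R)(I)\,\theta_\star .$$
*It is attained as follows. Suppose that round $r$ starts at $\bar\theta_0$, and apply Definition 3 with $Q=(\Phi_{r+1}\circ\dots\circ\Phi_R)(I)$. Put $v_t=W_t\Sigma\,\Phi_r(Q)(\theta_\star-\bar\theta_0)$ and $\bar\theta_t=\bar\theta_{t-1}+\Sigma v_t$. The optimal surrogates are*
$$s_t(z)=z^\top\bar\theta_{t-1}+\frac{z^\top F_t^{-1}v_t}{\eta_t\,z^\top B_tz}.$$

The first term is the teacher's forecast of the student's prediction. The second is a linear correction divided by a leverage score, which measures how much a perturbation at $z$ would cost by the end of training. The optimal teacher is therefore nonlinear in general, although the target and the student are linear. The proof is in Appendix A.

### 3.1 Weak-to-strong generalization

An accurate frozen surrogate cannot teach directions beyond the student's horizon. The next result, also proved in Appendix A, holds for every $p\le\infty$.

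**Proposition 1.** *Let a one-pass student with horizon at most $T$ be trained on a single frozen surrogate $s$, which may be random but is independent of the student's inputs. For every $0<\Lambda\le1/(3T)$,*
$$\sqrt{\mathbb E\mathcal R(\hat\theta)}+\frac32\,T\Lambda\sqrt{\mathbb E\mathcal R(s)}\ \ge\ \frac12\Big(\sum_{i:\lambda_i\le\Lambda}\theta_{\star,i}^2\Big)^{1/2}.$$

Suppose that $\lambda_i\asymp i^{-\alpha}$, $\theta_{\star,i}^2\asymp i^{-\beta}$ and $T=O(n)$. True labels have $\mathcal R(s)=0$, so the standard target model satisfies
$$\mathbb E\mathcal R(\hat\theta)\gtrsim n^{-(\beta-1)/\alpha}. \tag{2}$$
Now let $\beta<2\alpha+1$, and suppose that a surrogate gives the student risk $O(n^{-(\beta-1)\rho})$ with $\rho>1/\alpha$. Taking $\Lambda=Cn^{-\alpha\rho}$ with a large constant $C$ gives
$$\mathbb E\mathcal R(s)\ \gtrsim\ n^{-(\beta-1)/\alpha}\cdot n^{(2\alpha+1-\beta)(\rho-1/\alpha)}. \tag{3}$$
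Every improvement of the exponent by a frozen surrogate is thus an instance of weak-to-strong generalization. The better the student is to be, the worse the surrogate must be.

## 4 Fundamental limits and scaling laws

**Assumption 1.** We have $p=\infty$ and $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$. The features are either *Gaussian*, meaning that the $z_i$ are independent standard normals, or *homogeneous*, meaning that $\sum_{i:\lambda_i=\lambda}z_i^2$ is almost surely constant for each eigenvalue $\lambda$.

Under the uniform measure, dot-product kernels on a sphere and translation-invariant kernels on a torus have homogeneous features. The assumption therefore covers neural tangent kernels of ReLU networks on the sphere, whose spectra follow power laws (Bietti and Bach, 2021).

Set $q=1-1/(2\alpha)$ and define
$$\rho_R=1-\Big(1-\frac1\alpha\Big)q^R,\qquad k_R=n^{\rho_R},\qquad \mathcal E_k(\theta)=\sum_i\theta_i^2\min\{1,(i/k)^{2\alpha}\}.$$
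The quantity $\mathcal E_k(\theta_\star)$ is the risk of a learner that resolves about $k$ directions. The numbers $k_R$ satisfy
$$k_0=n^{1/\alpha},\qquad k_{R+1}^{2\alpha}=n\,k_R^{2\alpha-1}. \tag{4}$$

**Theorem 2 (Fundamental limit).** *Let Assumption 1 hold, and fix $L>0$ and $0<\eta\le1/(6\operatorname{tr}\Sigma)$. There are positive constants $c,C,n_0$ such that the following hold for all $n\ge n_0$, all $R\ge1$ and all $\theta_\star\in\ell^2$.*

1. *Every one-pass student with horizon at most $Ln$, trained by any $R$-round teacher, has*
$$\mathbb E\mathcal R(\hat\theta)\ge c\,\mathcal E_{k_R}(\theta_\star).$$
2. *There is an $R$-round teacher with linear surrogates under which SGD with constant step size $\eta$, averaged over a suitable final segment, has*
$$\mathbb E\mathcal R(\hat\theta)\le C\,\mathcal E_{k_R}(\theta_\star).$$

The two bounds match for each individual target. In particular, the nonlinearity in Theorem 1 is worth at most a constant factor once the student is tuned. The teacher in part 2 moves its surrogate along a path chosen at the start of each round. For power-law targets, frozen surrogates suffice.

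**Theorem 3 (Scaling law).** *In the setting of Theorem 2, let $\eta\le L$ and $\theta_{\star,i}^2\asymp i^{-\beta}$, with $\beta>1$ and $\beta\neq2\alpha+1$. Uniformly in $R\ge1$, the optimal risk over students with horizon at most $Ln$ and $R$-round teachers is*
$$\Theta\big(n^{-\gamma\rho_R}\big).$$
*This order is attained by a frozen teacher with linear surrogates. The student is tail-averaged SGD whose step size warms up to $\eta$ in each round.*

For $R=1$, the surrogate in the proof has the form
$$\theta^s_i=\mathrm{gain}_i\cdot\theta_{\star,i},\qquad \mathrm{gain}_i\asymp\max\{1,i^\alpha/n\}\ \text{ up to a cut-off index of order }k_1,$$
and is zero beyond the cut-off. Comparison with (2) shows that this one surrogate strictly improves the exponent whenever $\beta<3\alpha$. Two rounds improve it for every $\beta$ covered by the theorem, because true labels are a one-round teacher and $\rho_2>\rho_1$.

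For example, take $\alpha=2$ and $\beta=3/2$, as in Figure 1 of Ildiz et al. (2025). True labels give $n^{-1/4}$, one surrogate gives $n^{-5/16}$, and two give $n^{-23/64}$. By (3), any single frozen surrogate that attains $n^{-5/16}$ has its own risk growing at least as fast as $n^{3/16}$.

The ratio of the optimal risk to $n^{-\gamma}$ is of order $\exp\{\gamma(1-1/\alpha)q^R\log n\}$, uniformly in $R$. This gives the following threshold.

**Corollary 1.** *In the setting of Theorem 3, the ridgeless rate $O(n^{-\gamma})$ is attainable with $R(n)$ rounds if and only if*
$$R(n)\ \ge\ \frac{\log\log n}{\log\frac{2\alpha}{2\alpha-1}}-O(1).$$
*No number of rounds gives $o(n^{-\gamma})$.*

Both theorems are proved in Appendix B by working backward through the rounds. Suppose that the later rounds can repair the first $k$ directions. Noise created in the current round then costs about $\sum_{i>k}\lambda_i^2\asymp k^{1-2\alpha}$ per unit of squared residual. Moving direction $i$ by one unit in $n$ steps costs $k^{1-2\alpha}/(n\lambda_i^2)$. This is worthwhile when $i^{2\alpha}\lesssim nk^{2\alpha-1}$, which is recursion (4).

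## 5 Risk characterization for the two-stage model

The preceding surrogates use $\theta_\star$ and $\Sigma$. We now obtain a rate-optimal one from a training run.

Call the $n$-step student of Theorem 3 with $R=1$ a *cycle*. In the first stage, run $K$ cycles on fresh inputs with noiseless true labels, starting each from the output of the previous one. This uses $m=Kn$ samples and produces checkpoints $f_0=0,f_1,\dots,f_K$. In the second stage, train a new student for one cycle on fresh inputs labeled by
$$\theta^s=f_K+\sum_{j=1}^{K-1}(f_K-f_j). \tag{5}$$
This is the final model extrapolated away from its earlier checkpoints. It is also a sum of residuals, as in $L_2$ boosting (Bühlmann and Yu, 2003).

**Theorem 4.** *In the setting of Theorem 3, let $1\le K\le n^{(\alpha-1)/(2\alpha)}$. Then*
$$\mathbb E\mathcal R(f_K)\lesssim m^{-\gamma/\alpha}\qquad\text{and}\qquad\mathbb E\mathcal R(\hat\theta)\lesssim m^{-\gamma/\alpha}.$$
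*For the largest admissible $K$, the student attains the optimal one-round rate $n^{-\gamma\rho_1}$.*

The proof is in Appendix C. For $\beta<2\alpha+1$, the case $K=1$ shows that (2) is tight. In the same range, (3) shows that distilling the accurate model $f_K$ itself cannot improve the exponent. The improvement comes from the extrapolation.

Exact knowledge of the target is also unnecessary. Let $\tilde\theta$ be any estimate that is independent of the later samples, for example one fitted to noisy or shifted data.

**Corollary 2.** *If $\tilde\theta$ replaces $\theta_\star$ in the constructions of Theorems 2–4, their upper bounds hold with an additional term $C\,\mathbb E\mathcal R(\tilde\theta)$.*

## 6 Concluding remarks

We have determined how much the choice of labels can improve one-pass SGD in power-law regression. One inaccurate surrogate can already change the exponent. Each further inspection of the student closes a fixed fraction of the remaining gap, and about $\log\log n$ inspections recover the ridgeless rate.

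The results concern linear and kernel students under the square loss, and three questions remain. The first is to find the exponents for preconditioned students and for accelerated students whose horizon grows faster than $n$. The second is to treat cross-entropy, where bounded labels restrict amplification. The third is whether checkpoint extrapolation changes the exponent of a student that learns its features.

## A Proofs for Section 3

**Proof of Theorem 1.** We first check that the matrices in Definition 3 are positive definite. Suppose that $H_t\succ0$ and $u^\top H_{t-1}u=0$ for some $u\ne0$. Then $u=\eta_t(z^\top u)\Sigma z$ almost surely, so $z$ lies on a fixed line. This contradicts $\mathbb E[zz^\top]=I$ and $p\ge2$. Hence every $H_t$ and $B_t$ is positive definite. The matrix $B_t^{1/2}F_tB_t^{1/2}$ is positive definite with trace one, so its eigenvalues lie in $(0,1)$. Thus $W_t\succ0$.

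Consider one round and condition on the past and the seed. Let $e$ be the error at its start. We show that the minimum of $\mathbb E\|\theta_\ell-\theta_\star\|_Q^2$ is $\|e\|_{\Phi(Q)}^2$. Backward induction over the rounds then proves the theorem.

Define
$$\bar\theta_t=\mathbb E\theta_t,\qquad \xi_t=\theta_t-\bar\theta_t,\qquad g_t(z)=\eta_t\big(s_t(z)-z^\top\bar\theta_{t-1}\big),\qquad v_t=\mathbb E[g_t(z)z].$$
Choosing the $s_t$ is equivalent to choosing the $g_t$. The update gives $\bar\theta_t=\bar\theta_{t-1}+\Sigma v_t$ and
$$\xi_t=(I-\eta_t\Sigma z_tz_t^\top)\xi_{t-1}+\Sigma\big(g_t(z_t)z_t-v_t\big).$$
Since $\xi_{t-1}$ is centered and independent of $z_t$,
$$\mathbb E\|\xi_t\|^2_{H_t}=\mathbb E\|\xi_{t-1}\|^2_{H_{t-1}}+\mathbb E[g_t^2\,z^\top B_tz]-v_t^\top B_tv_t.$$

Put $g_t^*(z)=z^\top F_t^{-1}v_t/(z^\top B_tz)$. Then $\mathbb E[g_t^*z]=v_t$, and $g_t^*(z)\|z\|$ is bounded, so $g_t^*$ is admissible. Expanding the square gives
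$$\mathbb E[g_t^2\,z^\top B_tz]=v_t^\top F_t^{-1}v_t+\mathbb E[(g_t-g_t^*)^2\,z^\top B_tz].$$
Summing over $t$, we obtain
$$\mathbb E\|\theta_\ell-\theta_\star\|_Q^2\ \ge\ \|\bar e\|_Q^2+\sum_tv_t^\top W_t^{-1}v_t,\qquad \bar e=e+\Sigma\sum_tv_t,$$
with equality when every $g_t=g_t^*$.

The right side is strictly convex in $(v_t)$, and its stationarity equations are $v_t=-W_t\Sigma Q\bar e$. Substituting them into the definition of $\bar e$ gives $Q\bar e=\Phi(Q)e$. This yields the stated $v_t$ and the minimum value $e^\top\Phi(Q)e$. ∎

The next lemma describes how a one-pass student transmits a perturbation.

**Lemma 1.** *Consider a student with horizon at most $T$ and a set $\mathcal I$ of consecutive steps. There are polynomials $(G_t)_{t\in\mathcal I}$ such that the equations*
$$d_t+\Sigma\sum_{j\in\mathcal I,\,j<t}a_{tj}d_j=\nu_t\qquad(t\in\mathcal I)$$
*imply $\sum_{t\in\mathcal I}b_td_t=\sum_{t\in\mathcal I}G_t(\Sigma)\nu_t$. They satisfy $|G_t(\lambda)-b_t|\le|b_t|/2$ for $0\le\lambda\le1/(3T)$. If $|\mathcal I|=1$, then $G_t\equiv b_t$.*

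**Proof.** Define, backward in $j$,
$$G_j(\lambda)=b_j-\lambda\sum_{t\in\mathcal I,\,t>j}a_{tj}G_t(\lambda).$$
The coefficient of $d_j$ in $\sum_tG_t(\Sigma)\nu_t$ is then $b_j$. If the bound holds for all $t>j$, then
$$|G_j(\lambda)-b_j|\le\tfrac32\lambda\sum_{t>j}|a_{tj}b_t|\le\tfrac32\lambda T|b_j|\le\tfrac12|b_j|.\qquad∎$$

**Proof of Proposition 1.** We may assume $\mathbb E\mathcal R(s)<\infty$. Condition on $s$ and put $\theta^s=\mathbb E[s(z)z]$. Bessel's inequality gives $\|\theta^s-\theta_\star\|^2\le\mathcal R(s)$.

The vectors $d_t=\mathbb E[\Delta_t\Sigma z_t]$ satisfy the system of Lemma 1 on all $n$ steps, with $\nu_t=\Sigma\theta^s$. Hence $\mathbb E\hat\theta=\phi(\Sigma)\theta^s$, where $\phi(\lambda)=\lambda\sum_tG_t(\lambda)$. For $\lambda\le\Lambda$ we have $|\phi(\lambda)|\le\frac32T\Lambda\le\frac12$.

Let $\Pi$ project onto the coordinates with $\lambda_i\le\Lambda$. Then
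$$\sqrt{\mathbb E\mathcal R(\hat\theta)}\ge\|\Pi(I-\phi(\Sigma))\theta_\star\|-\|\Pi\phi(\Sigma)(\theta^s-\theta_\star)\|\ge\tfrac12\|\Pi\theta_\star\|-\tfrac32T\Lambda\sqrt{\mathcal R(s)}.$$
Averaging over $s$ and using concavity of the square root completes the proof. ∎

## B Proofs for Section 4

Throughout, $n$ is sufficiently large. Let $R_n$ be the least integer with $q^{R_n}\log n\le1$. Then $R_n=O(\log\log n)$, and
$$k_r\le \mathrm e^{-(1-1/\alpha)}n\quad(r<R_n),\qquad n/\mathrm e\le k_r\le n\quad(r\ge R_n). \tag{6}$$
Changing $k$ by a constant factor changes $\mathcal E_k(\theta)$ by at most a constant factor, uniformly in $\theta$.

### B.1 Two moment inequalities

The Gaussian or homogeneous assumption is used only through this lemma.

**Lemma 2.** *Let $B$ be a nonnegative function of $\Sigma$ with finite trace.*

*(a) For $u\in\ell^2$, we have $\mathbb E[(z^\top u)^2z^\top Bz]\le3\operatorname{tr}(B)\|u\|^2$.*

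*(b) If $\operatorname{tr}B>2\|B\|$ and $\mathbb E[g^2\|x\|^2]<\infty$, then*
$$\mathbb E[g^2z^\top Bz]\ge(\operatorname{tr}B-2\|B\|)\sum_i(\mathbb E[gz_i])^2.$$

**Proof.** For homogeneous features, $z^\top Bz=\operatorname{tr}B$ almost surely. Part (a) is immediate and (b) follows from Bessel's inequality.

For Gaussian features, the left side of (a) equals $\operatorname{tr}(B)\|u\|^2+2u^\top Bu$. For (b), concavity gives $\log(1+2tB_{jj})\ge(B_{jj}/\|B\|)\log(1+2t\|B\|)$. Therefore
$$\mathbb E\frac{z_i^2}{z^\top Bz}=\int_0^\infty\frac{\prod_j(1+2tB_{jj})^{-1/2}}{1+2tB_{ii}}\,dt\le\int_0^\infty(1+2t\|B\|)^{-\operatorname{tr}B/(2\|B\|)}dt=\frac1{\operatorname{tr}B-2\|B\|}.$$
The off-diagonal expectations vanish by symmetry. For a finitely supported unit vector $u$, Cauchy–Schwarz now gives
$$(\mathbb E[g\,z^\top u])^2\le\mathbb E[g^2z^\top Bz]\;\mathbb E\frac{(z^\top u)^2}{z^\top Bz}\le\frac{\mathbb E[g^2z^\top Bz]}{\operatorname{tr}B-2\|B\|}.$$
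Take the supremum over $u$. ∎

### B.2 The lower bound

Define
$$e_t=\sum_{j\le t}b_j\Delta_j\Sigma z_j-\theta_\star,\qquad Q_k=(I+k^{2\alpha}\Sigma^2)^{-1}.$$
Thus $e_0=-\theta_\star$ and $e_n=\hat\theta-\theta_\star$. The operator $Q_k$ decreases in $k$, and $\|\theta\|_{Q_k}^2\asymp\mathcal E_k(\theta)$.

**Lemma 3.** *There are constants $k_{\min},C_0$, depending only on the spectrum, with the following property. Consider a round of length $\ell$ for a student with horizon at most $T$. Let $k\ge k_{\min}$, and suppose that $k^\alpha\ge3T$ or $\ell=1$. Conditionally on the past and the seed,*
$$\mathbb E\|e_{\rm end}\|^2_{Q_k}\ge\|e_{\rm start}\|^2_{Q_{k'}},\qquad\text{where}\quad (k')^{2\alpha}=k^{2\alpha}+C_0\,\ell\,k^{2\alpha-1}.$$

**Proof.** After conditioning, the set $\mathcal I$ of steps in the round and its functions $s_t$ are deterministic. For $t\in\mathcal I$, put $\mu_t=\mathbb E[\Delta_tz_t]$, defined coordinatewise, and $\xi_{t-1}=\theta_{t-1}-\mathbb E\theta_{t-1}$. Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ inputs. Since $s_t$ does not depend on the inputs of this round,
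$$\mathbb E_{t-1}[\Delta_tz_t]=\mathbb E[s_t(z)z]-\theta_{t-1}=\mu_t-\xi_{t-1}.$$

Set $d_t=\Sigma(\Delta_tz_t-\mu_t)$ and $\nu_t=d_t+\Sigma\xi_{t-1}$. The $\nu_t$ are square-integrable martingale differences, and $\xi_{t-1}=\sum_{j\in\mathcal I,j<t}a_{tj}d_j$. By Lemma 1,
$$e_{\rm end}=e_{\rm start}+\Sigma v+\sum_{t\in\mathcal I}G_t(\Sigma)\nu_t,\qquad v=\sum_{t\in\mathcal I}b_t\mu_t. \tag{7}$$

Let $\Pi$ project onto the coordinates with $\lambda_i\le k^{-\alpha}$, and set $B=\Sigma^2\Pi$. We have $\operatorname{tr}B\gtrsim k^{1-2\alpha}$ and $\|B\|\le k^{-2\alpha}$. Hence $\operatorname{tr}B-3\|B\|\ge c_0k^{1-2\alpha}$ for $k\ge k_{\min}$, with $c_0>0$. Lemma 2(b), applied conditionally with $g=\Delta_t$, gives
$$\mathbb E_{t-1}\|\Pi\nu_t\|^2=\mathbb E_{t-1}[\Delta_t^2z_t^\top Bz_t]-\|\mu_t-\xi_{t-1}\|_B^2\ge c_0k^{1-2\alpha}\|\mu_t-\xi_{t-1}\|^2.$$
By Jensen's inequality, $\mathbb E\|\Pi\nu_t\|^2\ge c_0k^{1-2\alpha}\|\mu_t\|^2$.

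We have $Q_k\succeq\Pi/2$, and $|G_t(\lambda_i)|\ge|b_t|/2$ on the range of $\Pi$. Orthogonality of martingale differences and Cauchy–Schwarz therefore give
$$\mathbb E\Big\|\sum_tG_t(\Sigma)\nu_t\Big\|_{Q_k}^2\ge\frac{c_0k^{1-2\alpha}}8\sum_tb_t^2\|\mu_t\|^2\ge\frac{\|v\|^2}{w},$$
where $w=C_0\ell k^{2\alpha-1}$ and $C_0=8/c_0$. By (7),
$$\mathbb E\|e_{\rm end}\|^2_{Q_k}\ge\|e_{\rm start}+\Sigma v\|_{Q_k}^2+\|v\|^2/w.$$
For scalars with $a,w>0$, we have $\min_v\{a(e+\lambda v)^2+v^2/w\}=e^2/(a^{-1}+w\lambda^2)$. Applying this in each coordinate proves the lemma. ∎

**Proof of Theorem 2, part 1.** Choose a constant $C_1\ge\max\{k_{\min},(3L)^{1/\alpha}\}$ such that $\mathrm e^{-(1-1/\alpha)}+C_0/C_1\le1$.

Suppose first that $R\le R_n$. For $r<R$, apply Lemma 3 with $k=C_1k_r$. It applies because $k^\alpha\ge C_1^\alpha n\ge3Ln$. Every round has length at most $n$, so (4) and (6) give
$$(k')^{2\alpha}\le(C_1k_{r+1})^{2\alpha}\Big(\frac{k_r}n+\frac{C_0}{C_1}\Big)\le(C_1k_{r+1})^{2\alpha}.$$
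Whatever length the teacher chooses, including zero, it follows that
$$\mathbb E\|e_{\rm end}\|^2_{Q_{C_1k_r}}\ge\mathbb E\|e_{\rm start}\|^2_{Q_{C_1k_{r+1}}}.$$
Start from $\|e_n\|^2\ge\|e_n\|^2_{Q_{C_1k_0}}$ and apply this inequality to the $R$ rounds in reverse order. We obtain
$$\mathbb E\mathcal R(\hat\theta)\ge\|\theta_\star\|^2_{Q_{C_1k_R}}\asymp\mathcal E_{k_R}(\theta_\star).$$

Now suppose that $R>R_n$. Every teacher can be viewed as a teacher with $n$ rounds of length one. For such a round, Lemma 3 gives $k'\le k+C_0$. Starting from $k=n$ and applying the lemma $n$ times yields $\mathbb E\mathcal R(\hat\theta)\ge\|\theta_\star\|^2_{Q_{(1+C_0)n}}$. This proves the claim, since $k_R\asymp n$ by (6). ∎

### B.3 The variance of one round

Consider $\ell$ steps of SGD from a deterministic point $\theta_0$, with $0\le\eta_t\le\eta$ and deterministic linear surrogates $\theta^s_t$. Put
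$$\mu_t=\theta^s_t-\mathbb E\theta_{t-1},\qquad \mathcal A=\sum_{t=1}^\ell\eta_t^2\|\mu_t\|^2,\qquad D_{j,t}(\lambda)=\prod_{j<i\le t}(1-\eta_i\lambda).$$
The mean satisfies $\mathbb E\theta_t=\mathbb E\theta_{t-1}+\eta_t\Sigma\mu_t$, and $0\le D_{j,t}\le1$ on the spectrum.

**Lemma 4.** *For every bounded nonnegative function $Q$ of $\Sigma$,*
$$\mathbb E\|\theta_\ell-\mathbb E\theta_\ell\|_Q^2\le6\operatorname{tr}(Q\Sigma^2)\,\mathcal A.$$
*If the last $h$ step sizes equal $\eta$ and $\hat\theta$ is the average of the last $h$ iterates, then*
$$\mathbb E\|\hat\theta-\mathbb E\hat\theta\|^2\le6\sum_i\min\{\lambda_i^2,(\eta h)^{-2}\}\,\mathcal A\lesssim h^{1/\alpha-2}\mathcal A.$$

**Proof.** Put $\xi_t=\theta_t-\mathbb E\theta_t$ and $\nu_t=\Sigma(z_tz_t^\top-I)(\theta^s_t-\theta_{t-1})$. The $\nu_t$ are martingale differences, and
$$\xi_t=\sum_{j\le t}\eta_jD_{j,t}(\Sigma)\nu_j.$$
Let $\mathcal L_t=\mathbb E\|\theta^s_t-\theta_{t-1}\|^2=\|\mu_t\|^2+\mathbb E\|\xi_{t-1}\|^2$. For bounded $f$, Lemma 2(a) gives
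$$\mathbb E\|f(\Sigma)\nu_t\|^2\le3\operatorname{tr}\big(f(\Sigma)^2\Sigma^2\big)\mathcal L_t. \tag{8}$$

The sum $\sum_{t>j}\eta_t\lambda D_{j,t-1}(\lambda)$ telescopes and is at most one. Hence
$$\sum_t\eta_t^2\,\mathbb E\|\xi_{t-1}\|^2\le3\sum_j\eta_j^2\mathcal L_j\sum_i\sum_{t>j}\eta_t^2\lambda_i^2D_{j,t-1}(\lambda_i)^2\le3\eta\operatorname{tr}(\Sigma)\sum_j\eta_j^2\mathcal L_j.$$
Since $3\eta\operatorname{tr}\Sigma\le1/2$, we get $\sum_t\eta_t^2\mathcal L_t\le2\mathcal A$. The first claim now follows from (8).

For the second claim, the coefficient of $\eta_j\nu_j$ in $\hat\theta-\mathbb E\hat\theta$ is
$$\frac1h\sum_{t=\max\{j,\ell-h+1\}}^{\ell}D_{j,t}(\lambda)\le\min\Big\{1,\frac1{\eta h\lambda}\Big\}.$$
Apply (8) again. ∎

### B.4 Two designs for a round

Consider a round of sufficiently large length $\ell\le n$, starting with error $e=\theta_0-\theta_\star$, and put $h=\lfloor\ell/2\rfloor$. Its *output* is either $\theta_\ell$ or the average of the last $h$ iterates. Let $P$ project onto finitely many coordinates. We give two designs, each with a weight function $\omega\ge1$, for which
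$$\mathbb E[\text{output}]-\theta_\star=(I-P)e,\qquad \mathcal A\lesssim\ell^{-1}\|Pe\|^2_{\omega(\Sigma)\Sigma^{-2}}. \tag{9}$$

**Design I: constant step size.** Use $\eta_t=\eta$ and the surrogates $\theta_t^s=\mathbb E\theta_{t-1}+\mu_t$, where
$$\mu_t=-\frac{\Sigma^{-1}Pe}{\eta(\ell-h)}\quad(t\le\ell-h),\qquad\mu_t=0\quad(t>\ell-h).$$
The teacher can compute these at the start of the round. The mean error equals $(I-P)e$ from step $\ell-h$ onward, and $\mathcal A=\|\Sigma^{-1}Pe\|^2/(\ell-h)$. Thus (9) holds with $\omega\equiv1$.

**Design II: frozen surrogate.** Set
$$\delta=\frac{\min\{1,|\beta-2\alpha-1|\}}{2\alpha},\qquad c_\delta=\frac{1-2^{-\delta}}4,\qquad \eta'=\frac{c_\delta\eta}2,\qquad \omega(\lambda)=\min\Big\{\frac{\lambda_1}\lambda,\,1+n\lambda\Big\}^\delta.$$
The warm-up has stages $j=0,\dots,J$, where $J=\lfloor\log_2\ell\rfloor$. Stage $j$ consists of
$$\ell_j=\big\lfloor c_\delta\,\ell\,2^{-\delta\min\{j,J-j\}}\big\rfloor\quad\text{steps of size}\quad\eta'2^j/\ell_j.$$
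All remaining steps have size $\eta$.

The warm-up takes at most $\ell/2$ steps. For large $\ell$, rounding reduces each $\ell_j$ by at most half, so every step size is at most $2\eta'2^J/(c_\delta\ell)\le\eta$. The warm-up step sizes sum to $\eta'(2^{J+1}-1)\ge\eta'\ell$.

For a frozen surrogate $\theta^s$ we have $\mu_t=D_{0,t-1}(\Sigma)(\theta^s-\theta_0)$. The mean output is $\theta_0+\phi(\Sigma)(\theta^s-\theta_0)$, where $\phi$ is $1-D_{0,\ell}$ or the average of $1-D_{0,t}$ over the last $h$ steps. In both cases,
$$1-\mathrm e^{-\eta'\ell\lambda}\le\phi(\lambda)\le\min\{1,\eta\ell\lambda\}. \tag{10}$$

Fix an eigenvalue $\lambda$, and put $u_j=\eta'2^j\lambda$ and $U=\eta'\ell\lambda$. The step sizes before stage $j$ sum to $\eta'(2^j-1)$, and $\eta'\lambda\le1$. Stage $j$ therefore contributes at most $\mathrm e^2u_j^2\mathrm e^{-2u_j}/\ell_j$ to $\lambda^2\sum_t\eta_t^2D_{0,t-1}(\lambda)^2$. The steps after the warm-up contribute at most $\ell\eta^2\lambda^2\mathrm e^{-2U}\lesssim u_J^2\mathrm e^{-2u_J}/\ell$, because $u_J\le U\le2u_J$. Thus
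$$\ell\lambda^2\sum_t\eta_t^2D_{0,t-1}(\lambda)^2\lesssim\sum_{j=0}^Ju_j^2\,\mathrm e^{-2u_j}\,2^{\delta\min\{j,J-j\}}.$$

We have $2^j=u_j/(\eta'\lambda)$ and $2^{J-j}\le U/u_j$. Also, $\sum_ju_j^a\mathrm e^{-2u_j}\lesssim\min\{1,U\}^a$ for each fixed $a>0$, since the $u_j$ form a geometric sequence bounded by $U$. Taking $a=2+\delta$ and $a=2-\delta$ bounds the last display by a constant times
$$\min\{1,U\}^2\,\min\{\lambda^{-1},\max\{1,U\}\}^\delta\lesssim\phi(\lambda)^2\omega(\lambda).$$
Consequently, every frozen linear surrogate satisfies
$$\mathcal A\lesssim\ell^{-1}\|\phi(\Sigma)(\theta^s-\theta_0)\|^2_{\omega(\Sigma)\Sigma^{-2}}. \tag{11}$$
The choice $\theta^s=\theta_0-\phi(\Sigma)^{-1}Pe$ gives (9).

### B.5 The upper bounds

Fix either design and define
$$\Gamma_k=\min\{I,\ k^{-2\alpha}\omega(\Sigma)\Sigma^{-2}\},$$
with the minimum taken along the diagonal. Let $P_k$ project onto the finitely many coordinates on which $\Gamma_k<1$. Then
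$$\|e\|_{\Gamma_k}^2=\|(I-P_k)e\|^2+k^{-2\alpha}\|P_ke\|^2_{\omega(\Sigma)\Sigma^{-2}}. \tag{12}$$
For $k\ge n^{1/\alpha}$ and $i\le k$, Design II has $\omega(\lambda_i)\lesssim(k/i)^{\alpha\delta}$, where $\alpha\delta\le1/2$. In both designs, therefore,
$$\operatorname{tr}(\Gamma_k\Sigma^2)\le k^{-2\alpha}\sum_{i\le k}\omega(\lambda_i)+\sum_{i>k}\lambda_i^2\lesssim k^{1-2\alpha}\qquad(k\ge n^{1/\alpha}). \tag{13}$$

**Proof of Theorem 2, part 2, and of Theorem 3.** By (6), it suffices to treat $R\le R_n$.

*Step 1: Lengths of the rounds.* Number the rounds backward, so that round $1$ is the last. Give round $r<R$ the length $n_r=\lfloor n2^{-(R-r+1)}\rfloor$, and give round $R$ the remaining $n_R\ge n/2$ steps. Since $2^R$ is at most a fixed power of $\log n$, we have
$$n_r\ge n2^{-(R-r+2)},\qquad n_r\ge n_1=n^{1-o(1)}.$$
Only round $1$ averages its iterates.

Define $\tilde k_0=n_1^{1/\alpha}$ and $\tilde k_r^{2\alpha}=n_r\tilde k_{r-1}^{2\alpha-1}$. Taking logarithms and comparing with (4) gives
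$$0\le\log_2\frac{k_R}{\tilde k_R}\le(R+1)q^R+(1-q)\sum_{j\ge0}(j+2)q^j=O(1). \tag{14}$$
For $r\ge1$ we also have $\tilde k_r\ge n_1^{\rho_1}$, and $\rho_1>1/\alpha$. So for every fixed $\varepsilon>0$ and all large $n$, we have $\varepsilon\tilde k_r\ge n^{1/\alpha}$ for all $1\le r\le R\le R_n$.

*Step 2: Backward induction.* Use $P=P_{\varepsilon\tilde k_r}$ in round $r$, with a constant $\varepsilon\in(0,1]$ to be chosen. We claim that, conditionally on starting round $r$ with error $e$, the expected final risk is at most $\|e\|^2_{\Gamma_{\varepsilon\tilde k_r}}$.

For $r=1$, use (9) and the second bound of Lemma 4, noting that $h^{1/\alpha-2}\lesssim(\varepsilon\tilde k_0)^{1-2\alpha}$. For $r>1$, use the induction hypothesis, (9), (13), and the first bound of Lemma 4 with $Q=\Gamma_{\varepsilon\tilde k_{r-1}}\preceq I$. In both cases, the expected final risk is at most
$$\|(I-P)e\|^2+C_2\frac{(\varepsilon\tilde k_{r-1})^{1-2\alpha}}{n_r}\|Pe\|^2_{\omega(\Sigma)\Sigma^{-2}}
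=\|(I-P)e\|^2+C_2\varepsilon\,(\varepsilon\tilde k_r)^{-2\alpha}\|Pe\|^2_{\omega(\Sigma)\Sigma^{-2}}.$$
Here $C_2\ge1$ does not depend on $r,R,n$ or $\varepsilon$. With $\varepsilon=1/C_2$, the claim follows from (12).

Taking $r=R$ and using (14), we obtain
$$\mathbb E\mathcal R(\hat\theta)\le\|\theta_\star\|^2_{\Gamma_k},\qquad k=\varepsilon\tilde k_R\asymp k_R, \tag{15}$$
for every $\theta_\star\in\ell^2$.

*Step 3: Evaluation.* In Design I, $\|\theta_\star\|^2_{\Gamma_k}\asymp\mathcal E_k(\theta_\star)$. This proves part 2 of Theorem 2.

In Design II, let $\theta_{\star,i}^2\asymp i^{-\beta}$ and $k\ge n^{1/\alpha}$. If $\beta<2\alpha+1$, then $\alpha\delta<2\alpha+1-\beta$, and
$$\|\theta_\star\|^2_{\Gamma_k}\lesssim\sum_{i\le k}i^{-\beta}(i/k)^{2\alpha-\alpha\delta}+\sum_{i>k}i^{-\beta}\lesssim k^{1-\beta}.$$
If $\beta>2\alpha+1$, then $\alpha\delta<\beta-2\alpha-1$. Using $\omega(\lambda_i)\lesssim i^{\alpha\delta}$, we get
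$$\|\theta_\star\|^2_{\Gamma_k}\lesssim k^{-2\alpha}\sum_ii^{2\alpha+\alpha\delta-\beta}\lesssim k^{-2\alpha}.$$
In either case,
$$\|\theta_\star\|^2_{\Gamma_k}\lesssim k^{-\gamma}\qquad(k\ge n^{1/\alpha}). \tag{16}$$
Together with (15), this gives the upper bound of Theorem 3. Its lower bound follows from part 1 of Theorem 2, since $\mathcal E_k(\theta_\star)\asymp k^{-\gamma}$. ∎

## C Proofs for Section 5

**Proof of Theorem 4.** A cycle follows the schedule of Design II with $\ell=n$ and averaged output. Started at $\theta_0$ with a frozen linear surrogate $\theta^s$, it returns $\theta_0+A(\theta^s-\theta_0)$, where $A$ is a random linear map determined by its inputs. Put $M=\mathbb EA=\phi(\Sigma)$ and $D=I-M$.

Lemma 4, (11) and the identity $n^{1/\alpha-3}=k_1^{-2\alpha}$ give
$$\mathbb E\|(A-M)u\|^2\le\|u\|_V^2,\qquad V=Ck_1^{-2\alpha}\,\omega(\Sigma)M^2\Sigma^{-2}.$$
Define
$$K_*=k_1^\alpha/n=n^{(\alpha-1)/(2\alpha)},\qquad k=(Kn)^{1/\alpha},\qquad E=\|\theta_\star\|^2_{\Gamma_k},\qquad S_j=\sum_{i=0}^{j-1}D^i.$$
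Then $n^{1/\alpha}\le k\le k_1$. We will use three operator bounds:
$$\|V\|\lesssim K_*^{-2}\le K^{-2},\qquad VS_K^2\preceq C\Gamma_k,\qquad D^K\preceq C\Gamma_k. \tag{17}$$
The first holds because (10) gives $\omega(\lambda)\phi(\lambda)^2/\lambda^2\lesssim n^2$. The second follows from the first, $S_K\preceq\min\{KI,M^{-1}\}$ and $k\le k_1$. The third follows from $D^K\preceq\exp(-\eta'k^\alpha\Sigma)$ and $\omega\ge1$.

*Step 1: The checkpoints.* Let $A_j$ be the map of the cycle that starts at $f_j$. Put $e_j=\theta_\star-f_j$ and $\nu_j=(A_j-M)e_j$. The $\nu_j$ are martingale differences, and
$$e_{j+1}=De_j-\nu_j,\qquad e_j=D^j\theta_\star-\sum_{i<j}D^{j-1-i}\nu_i. \tag{18}$$
Let $N=\sum_{j<K}\mathbb E\|\nu_j\|^2$. By orthogonality,
$$N\le\sum_{j<K}\mathbb E\|e_j\|_V^2\le\|\theta_\star\|^2_{VS_K}+K\|V\|N.$$
For large $n$ we have $K\|V\|\le C/K_*\le1/2$. Since $S_K\succeq I$, (17) gives $N\lesssim E$. It follows from (17) and (18) that
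$$\mathbb E\|e_j\|^2\le\|\theta_\star\|^2_{D^K}+N\lesssim E\qquad(K/2\le j\le K). \tag{19}$$
In particular, $\mathbb E\mathcal R(f_K)\lesssim E$.

*Step 2: The student's variance.* The surrogate (5) equals $u-Ke_K$, where
$$u=\sum_{j<K}e_j=S_K\theta_\star-\sum_{i<K}S_{K-1-i}\nu_i.$$
Hence, by (17) and (19),
$$\mathbb E\|\theta^s\|_V^2\le2\|\theta_\star\|^2_{VS_K^2}+2K^2\|V\|\big(N+\mathbb E\|e_K\|^2\big)\lesssim E.$$

*Step 3: The student's bias.* Summing $Me_j=e_j-e_{j+1}-\nu_j$ over $j<K$ gives
$$M\theta^s-\theta_\star=-e_K-\sum_{j<K}\nu_j-KMe_K.$$
The first two terms have second moments $O(E)$. For the third, note that $a\in[0,1]$ satisfies $K^2a^2(1-a)^K\le1$ and $ja(1-a)^{j-1}\le1$ for every integer $j\ge1$. With (18), this gives
$$K^2\,\mathbb E\|Me_K\|^2\le\|\theta_\star\|^2_{D^K}+\sum_{i<K}\frac{K^2}{(K-i)^2}\,\mathbb E\|\nu_i\|^2.$$
The terms with $i<K/2$ sum to at most $4N$. For $i\ge K/2$, (17) and (19) give $K^2\mathbb E\|\nu_i\|^2\le K^2\|V\|\,\mathbb E\|e_i\|^2\lesssim E$, and $\sum_{i<K}(K-i)^{-2}\le2$. Thus $\mathbb E\|M\theta^s-\theta_\star\|^2\lesssim E$.

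The student's inputs are independent of $\theta^s$, so
$$\mathbb E\mathcal R(\hat\theta)\le\mathbb E\|M\theta^s-\theta_\star\|^2+\mathbb E\|\theta^s\|_V^2\lesssim\|\theta_\star\|^2_{\Gamma_k}. \tag{20}$$
Finally, (16) gives $E\lesssim k^{-\gamma}=m^{-\gamma/\alpha}$. For $K=\lfloor K_*\rfloor$ we have $k\asymp k_1$, which gives the rate $n^{-\gamma\rho_1}$. ∎

**Proof of Corollary 2.** The bounds (15), (19) and (20) hold for every target in $\ell^2$, with constants independent of that target. Conditionally on $\tilde\theta$, they give $\mathbb E\|\hat\theta-\tilde\theta\|^2\lesssim\|\tilde\theta\|_{\Gamma_k}^2$, and likewise for $f_K$. Since $\Gamma_k\preceq I$,
$$\|\tilde\theta\|^2_{\Gamma_k}\le2\|\theta_\star\|^2_{\Gamma_k}+2\mathcal R(\tilde\theta).$$
Combine this with $\mathcal R(\hat\theta)\le2\|\hat\theta-\tilde\theta\|^2+2\mathcal R(\tilde\theta)$ and take expectations. ∎
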